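# Zones of Interior Bregman Functions on Hadamard Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Call a Bregman function *interior* if its proximal points never lie on the boundary of its zone. This is the property that allows the proximal method to be iterated for every convex objective. We prove that, on a finite-dimensional Hadamard manifold, the zones of interior Bregman functions are exactly the interiors of the locally finite convex polyhedra with totally geodesic facets. Every nonempty open set contains such a zone if and only if the manifold is, on an open dense subset, locally a product of surfaces and spaces of constant curvature. We list all these zones in symmetric Hadamard manifolds. If such a manifold has no Euclidean or real hyperbolic factor, Bregman's continuity axiom fails at every boundary point of every open convex set, for every interior kernel. For positive definite matrices of order at least three, with the affine-invariant metric, the only zones of interior Bregman functions are the sets $a<\det X<b$.

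**Keywords:** Bregman functions, Hadamard manifolds, interior proximal methods, totally geodesic hypersurfaces, symmetric spaces.

## 1 Introduction

Consider the problem
$$\min_{x\in\bar S}f(x),$$
where $S$ is a nonempty open convex subset of a Hadamard manifold $M$ and $f:M\to\mathbb R$ is convex. Extending a definition of Censor and Lent [3], Papa Quiroz and Oliveira [16] introduced Bregman functions $h$ with *zone* $S$, together with the distance
$$D_h(x,y)=h(x)-h(y)-\langle \operatorname{grad}h(y),\exp_y^{-1}x\rangle,\qquad x\in\bar S,\ y\in S.\tag{1.1}$$
The corresponding proximal algorithm is
$$x^0\in S,\qquad x^k\in\arg\min_{x\in\bar S}\{f(x)+\lambda_kD_h(x,x^{k-1})\},\qquad\lambda_k>0.\tag{1.2}$$
Since the second argument of $D_h$ must belong to $S$, the iteration cannot be continued from a boundary point. In [16] the zone is arbitrary in the definitions, the main inequality for projections assumes that the projection lies in the zone, and the algorithm is run only with $S=M$. Later works, such as [15, 19], also allow general zones. This leaves a basic question. *Which sets are zones of a Bregman function that keeps (1.2) in the interior, and which manifolds contain such sets?*

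The difficulty comes from one axiom, which the usual convergence proofs apply at a limit point $p$ of the iterates:
$$y^k\in S,\quad y^k\to p\quad\Longrightarrow\quad D_h(p,y^k)\to0.\tag{1.3}$$
The closest earlier result is due to Pauwels [17]. He proved that a Legendre function, continuous on a compact convex domain in $\mathbb R^n$, satisfies (1.3) at all points if and only if the domain is a polytope. He also obtained partial results for unbounded domains. On a manifold polytopes need not exist: Lytchak and Petrunin [13] showed that, for generic metrics in dimension at least three, extreme points are dense in the boundary of every convex body. A different, quantitative obstruction to interior methods, concerning self-concordant barriers, is studied in [5].

In this paper we obtain the following results.

1. Every open convex set carries an interior function satisfying all the axioms other than (1.3). For any interior kernel, (1.3) holds at $p$ exactly when $\bar S$ is a geodesic cone near $p$. Hence the zones of interior Bregman functions are the interiors of geodesic polyhedra (Theorems 4.1–4.3).
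2. Every nonempty open set contains such a zone exactly when $M$ is, on an open dense set, locally a product of surfaces and spaces of constant curvature. For analytic metrics the product is global. For homogeneous metrics a single bounded zone forces it (Theorem 5.1 and Corollary 5.1).
3. In a symmetric space, (1.3) at a *single* boundary point, for an interior kernel, forces the tangent cone to be invariant under the connected isotropy groups of all irreducible factors that are neither Euclidean nor real hyperbolic (Theorem 6.1).

The first result extends Pauwels' theorem to all Hadamard manifolds and to unbounded zones. The second is related to Cartan's classical theorem that, in dimension at least three, totally geodesic hypersurfaces in all directions force constant curvature. Here only a spanning set of normals, at a dense set of points, is available. The third strengthens the theorem of Iwahori [9] that an irreducible symmetric space with a totally geodesic hypersurface has constant curvature, in the noncompact case. The cones we treat need not have any flat or smooth piece. Totally geodesic hypersurfaces of homogeneous spaces were classified by Nikolayevsky [14], whose work is close to the homogeneous case of the second result.

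Sections 2 and 3 contain the geometric tools and the facts on convex sets. Section 4 characterizes the zones, Section 5 the manifolds with small zones, and Section 6 treats symmetric spaces. Examples and conclusions are given in Sections 7 and 8.

## 2 Some Tools of Riemannian Geometry

Throughout, $(M,g)$ is a smooth Hadamard manifold of finite dimension $n\ge1$, with distance $d$, and $o\in M$ is fixed. The map $(y,x)\mapsto\exp_y^{-1}x$ is smooth, each $\exp_y^{-1}$ is $1$-Lipschitz, and $\operatorname{Hess}d^2(o,\cdot)\ge2g$. For $u\in T_yM$ put
$$\ell_{y,u}(x)=\langle u,\exp_y^{-1}x\rangle .$$
If $u\ne0$, this function has no critical points. Its Hessian vanishes at $x=y$. Contrary to [16, Proposition 3.1], it is not affine in general [6, 12, 20], and we never use that assertion.

We need two results from analysis.

**Theorem 2.1** *Let $w$ be a continuous function on a Riemannian manifold which is locally the sum of a convex function and a $C^2$ function with positive definite Hessian. For every continuous $\eta>0$ there is a smooth $\tilde w$ with positive definite Hessian and $|\tilde w-w|\le\eta$.*

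**Proof.** See Greene and Wu [7], and also [1, Section 1]. ■

**Theorem 2.2** *Let $K$ be a closed convex set with nonempty interior in a Euclidean space. At almost every $v\in\partial K$ the outer unit normal $\nu=\nu(v)$ is unique, and there is a symmetric positive semidefinite map $A$ of $\nu^\perp$ such that*
$$\nu(v')=\nu+A\pi(v'-v)+o(|v'-v|).$$
*Here $v'$ ranges over the boundary points with a unique normal, and $\pi$ is the orthogonal projection onto $\nu^\perp$.*

**Proof.** This is Alexandrov's theorem, applied to a local graph of $\partial K$; see [18, Theorem 13.51]. ■

## 3 Convex Sets on Hadamard Manifolds

From now on $S$ is a nonempty open convex subset of $M$. The *tangent cone* $K_p$ at $p\in\bar S$ is the closure of $\{tv:t>0,\ \exp_pv\in S\}$. We use the following classical facts [4, Section 1]. The set $\bar S$ is convex and has interior $S$. A geodesic segment from a point of $\bar S$ to a point of $S$ lies in $S$, except possibly for its first point. The cone $K_p$ is convex, has nonempty interior, and equals $T_pM$ only when $p\in S$.

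Since $\exp_p^{-1}\bar S$ is star-shaped, $\bar S\subset\exp_pK_p$, and $K_p$ is the set of limits of rescaled chords issuing from $p$, in any chart. In particular, diffeomorphisms carry tangent cones to tangent cones.

**Theorem 3.1** *If $\gamma:(a,b)\to\bar S$ is a geodesic, the largest linear subspace of $K_{\gamma(t)}$ is invariant under the Jacobi operator $R(\cdot,\gamma'(t))\gamma'(t)$.*

**Proof.** See Lytchak and Petrunin [13, Key Lemma 2.1]. ■

**Definition 3.1** *The set $\bar S$ is* conical *at $p$ if, for some $\epsilon>0$,*
$$\bar S\cap B(p,\epsilon)=\exp_p(K_p)\cap B(p,\epsilon).\tag{3.4}$$
*It is a* geodesic polyhedron *if it is conical at every boundary point and all its tangent cones are polyhedral. A boundary point $p$ is* regular *if $K_p$ is a half-space, and is a* vertex *if $K_p$ contains no line.*

Thus, near each boundary point $p$, a geodesic polyhedron is given by finitely many inequalities $\ell_{p,\nu}\ge0$. The next lemma shows that its facets are totally geodesic.

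**Lemma 3.1** *Suppose that $\bar S$ is conical at every boundary point, and let $F$ be the set of regular points. Then:*

**i.** *$F$ is open in $\partial S$ and is a totally geodesic hypersurface.*

**ii.** *If $K_p$ is polyhedral, the unit normal of each of its facets is a limit in $TM$ of unit normals of $F$.*

**Proof.**
**i.** Near $q\in F$ we have $\bar S=\{\ell_{q,\nu}\ge0\}$ for a unit vector $\nu$. So $\partial S$ is a smooth hypersurface near $q$ and consists there of regular points. Its second fundamental form vanishes at $q$, because $\operatorname{Hess}\ell_{q,\nu}(q)=0$.

**ii.** Let $w$ be in the relative interior of the facet with normal $\nu$. For small $t>0$ the point $\exp_p(tw)$ lies in $F$, with normal parallel to $\operatorname{grad}\ell_{p,\nu}$. Let $t\to0$. ■

In $\mathbb R^n$ the following theorem goes back to Klee [10].

**Theorem 3.2** *If $\bar S$ is conical at every boundary point, it is a geodesic polyhedron.*

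**Proof.** Let $L_p=K_p\cap(-K_p)$. We show that $K_p$ is polyhedral by induction on $m(p)=\operatorname{codim}L_p$. If $m(p)=1$, it is a half-space. Let $m(p)\ge2$, write $K=K_p$, and take $\epsilon$ as in (3.4).

Let $\Sigma$ be the set of points of $\partial K$ of norm less than $\epsilon$ at which the tangent cone of $K$ is a half-space. By (3.4) and Lemma 3.1, $\Sigma$ is a totally geodesic hypersurface for the metric $\exp_p^*g$. Since $K$ is a cone, $\Sigma$ is also totally geodesic for the pullback of $t^{-2}g$ by $w\mapsto\exp_p(tw)$, for $0<t\le1$. These metrics converge in $C^1$ to the Euclidean metric as $t\to0$. Hence each connected open piece of $\Sigma$ lies in a hyperplane, which necessarily supports $K$.

Take $v\in\partial K\cap L_p^\perp$ with $|v|=\epsilon/2$, and put $q=\exp_pv$. The tangent cone of $K$ at $v$ contains the subspace $L_p+\mathbb Rv$. So $m(q)<m(p)$, and $K_q$ is polyhedral. For small $\delta$, the diffeomorphism $\exp_p^{-1}\circ\exp_q$ maps $K_q\cap B(0,\delta)$ onto a neighborhood of $v$ in $K$. It maps the relative interiors of the facets to finitely many connected open pieces of $\Sigma$, whose union is dense in $\partial K$ near $v$. Therefore a neighborhood of $v$ in $\partial K$ is covered by finitely many supporting hyperplanes.

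The set of these points $v$ is compact and nonempty, and every supporting hyperplane of $K$ is a linear subspace containing $L_p$. So finitely many supporting hyperplanes cover $\partial K$, and $K$ is polyhedral. ■

## 4 Bregman Functions and Their Zones

We recall the definition of [16]. Only the values of $h$ on $\bar S$ play a role.

**Definition 4.1** *A function $h:\bar S\to\mathbb R$ is a* Bregman function with zone $S$ *if:*

**a.** *$h$ is continuous;*

**b.** *$h$ is strictly convex;*

**c.** *$h$ is of class $C^1$ in $S$;*

**d.** *the sublevel sets of $D_h(\cdot,y)$ and $D_h(x,\cdot)$ are bounded, for all $y\in S$ and $x\in\bar S$;*

**e.** *(1.3) holds at every $p\in\bar S$;*

**f.** *if $y^k\to p\in\bar S$, $\{z^k\}$ is bounded and $D_h(z^k,y^k)\to0$, then $z^k\to p$.*

A function satisfying **a**, **b** and **c** will be called a *kernel*. For a kernel, $D_h\ge0$, and (1.3) is automatic at the points of $S$.

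**Definition 4.2** *A kernel $h$ is* interior *if, for every convex $f:M\to\mathbb R$, $\lambda>0$ and $y\in S$, no minimizer of $f+\lambda D_h(\cdot,y)$ over $\bar S$ lies in $\partial S$. The zone of an interior Bregman function is called an* interior zone.

Without this requirement the question would be empty, since $d^2(o,\cdot)$ is a Bregman function on every $S$. The requirement is equivalent to the familiar infinite-slope condition of Legendre functions; compare [2].

**Proposition 4.1** *A kernel $h$ is interior if and only if*
$$\lim_{t\downarrow0}\frac{h(\exp_q(tv))-h(q)}{t}=-\infty\qquad\text{whenever } q\in\partial S,\ \exp_qv\in S.\tag{4.5}$$

**Proof.** Assume (4.5). Along the geodesic from $q\in\partial S$ to $y$, the difference quotients at $q$ of $f$ are bounded above, and the last term of (1.1) is smooth. So $q$ is not a minimizer.

Conversely, suppose that the limit is finite for some $q$ and $v$. Then $h(\exp_qtv)\ge h(q)-at$ on $[0,1]$ for some $a$. Choose $\delta>0$ with $\exp_q\bar B(v,\delta)\subset S$. By convexity there is $b$ such that
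$$h(\exp_qtw)\le h(q)+bt\qquad\text{for } w\in\bar B(v,\delta),\ t\in[0,1].$$
Let $x=\exp_q\xi\in\bar S\setminus\{q\}$ be close to $q$. Put $t=|\xi|/\delta$ and $m=\exp_qtv$, and let $x'$ be the point such that $m$ is the midpoint of $x$ and $x'$. Taylor's formula gives
$$\exp_q^{-1}x'=2tv-\xi+O(t^2),$$
which belongs to $2t\bar B(v,\delta)$ for small $t$. Hence
$$h(x)\ge2h(m)-h(x')\ge h(q)-2(a+b)\,d(x,q)/\delta .$$
Fix $y\in S$. It follows that $D_h(x,y)\ge D_h(q,y)-Cd(x,q)$ near $q$, for some $C>0$. Since $D_h\ge0$, this holds on all of $\bar S$ after increasing $C$. For $f=(C+1)d(\cdot,q)$ and $\lambda=1$, the only minimizer is then $q$. ■

The first part of the proof, using a geodesic from $q$ to a point of $\Omega\cap S$, also shows that an interior kernel keeps in $S$ every $D_h$-projection onto a closed convex set $\Omega$ that meets $S$.

The proof of the next theorem adapts the chord and reflection arguments of Pauwels [17, Lemmas 1 and 4].

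**Theorem 4.1** *Let $h$ be an interior kernel and $p\in\partial S$. If $\bar S$ is conical at $p$, then $D_h(p,y)\to0$ as $y\to p$ in $S$. Otherwise*
$$\limsup_{y\to p,\ y\in S}D_h(p,y)=+\infty .$$

**Proof.** For $w\in T_pM$ write $\phi(t)=h(\exp_ptw)$. If $t>0$ and $\exp_ptw\in S$, then
$$D_h(p,\exp_ptw)=\phi(0)-\phi(t)+t\phi'(t).\tag{4.6}$$
Suppose that (3.4) holds, and let $y=\exp_pw\in S$ with $|w|<\epsilon/2$. Then $\phi$ is defined and convex on $[0,2]$, so
$$0\le D_h(p,y)\le\phi(0)-2\phi(1)+\phi(2).$$
The right side tends to zero with $w$, by continuity of $h$.

Suppose now that $\bar S$ is not conical at $p$, and let $\epsilon>0$. There is $w\in K_p$ with $|w|<\epsilon$ and $\exp_pw\notin\bar S$. After a small perturbation of $w$, the ray $\exp_ptw$ meets $S$. It then lies in $S$ for $0<t<\tau$ and reaches $\partial S$ at some $\tau<1$. By (4.5) at $q=\exp_p\tau w$, we have $\phi'(t)\to+\infty$ as $t\uparrow\tau$. By (4.6), $D_h(p,\cdot)$ is unbounded on $S\cap B(p,\epsilon)$. ■

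The remaining axioms put no restriction on $S$.

**Theorem 4.2** *Every nonempty open convex set $S$ carries an interior kernel $h$ which is smooth in $S$ and satisfies $D_h(x,y)\ge\frac12d^2(x,y)$. In particular, $h$ satisfies* **d** *and* **f**.

**Proof.** If $S=M$, take $\frac12d^2(o,\cdot)$. Otherwise let $\mathcal N$ be the set of pairs $(q,\nu)$, where $q\in\partial S$ and $\nu\in T_qM$ is a unit vector with $\langle\nu,\cdot\rangle\ge0$ on $K_q$. Every $q\in\partial S$ occurs in such a pair. The function $\ell_{q,\nu}$ is nonnegative on $\bar S$ and, having no critical points, positive on $S$. On $\bar S$ define
$$\rho_{q,\nu}=\ell_{q,\nu}+d^4(q,\cdot),\qquad \rho=\min\Big\{1,\ \inf_{\mathcal N}\rho_{q,\nu}\Big\}.$$
At a point $x$ only the pairs with $d(q,x)\le1$ matter. Hence $\rho$ is locally Lipschitz. It vanishes on $\partial S$.

Let $\chi$ be a smooth nonincreasing function, equal to $1$ near $0$ and to $0$ on $[1,\infty)$. Define $\psi$ by $\psi(0)=0$ and $\psi'(t)=-\frac34t^{-1/4}\chi(t)$. It is convex and nonincreasing. Put
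$$u=\psi\circ\rho=\sup_{\mathcal N}\psi\circ\rho_{q,\nu}.$$

*Convexity.* The Hessian of $\ell_{q,\nu}+d^4(q,\cdot)$ at $x$ depends smoothly on $(q,\nu,x)$ and vanishes for $x=q$. So its norm is at most $c(r)\,d(q,x)$ when $d(o,x)\le r$ and $d(q,x)\le1$, for some nondecreasing function $c$. Since $\rho_{q,\nu}\ge d^4(q,\cdot)$, at such points of $S$ we get
$$\operatorname{Hess}(\psi\circ\rho_{q,\nu})\ge-\rho_{q,\nu}^{-1/4}\,c(r)\,d(q,x)\,g\ge-c(r)\,g .$$
Where $d(q,x)>1$ this Hessian is zero. Choose a smooth convex $\varphi$ with $2\varphi'(r^2)\ge c(r)$, and put $\Phi=\varphi(d^2(o,\cdot))$. Each function $\psi\circ\rho_{q,\nu}+\Phi$ is convex in $S$, and hence so is $u+\Phi$.

*Slope.* Let $p\in\partial S$, $\exp_p\bar B(v,\delta)\subset S$ and $\gamma(t)=\exp_ptv$ for $0<t\le1$. As $\exp_p^{-1}$ is $1$-Lipschitz, $B(\gamma(t),\delta t)\subset S$. Take $(q,\nu)\in\mathcal N$ with $d(q,\gamma(t))\le1$, and let $\xi=\exp_q^{-1}\gamma(t)$. The point $\exp_q(\xi-\langle\nu,\xi\rangle\nu)$ is a zero of $\ell_{q,\nu}$, so it is not in $S$. Thus
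$$\delta t\le\Lambda\,\ell_{q,\nu}(\gamma(t)),$$
where $\Lambda$ is a common Lipschitz constant, on unit balls, of the maps $\exp_q$ with $q$ within distance $1$ of $\gamma$. For small $t$ this gives $u(\gamma(t))-u(p)\le-(\delta t/\Lambda)^{3/4}$. So $u$ satisfies (4.5).

*Smoothing.* Apply Theorem 2.1 on $S$ to $w=u+\Phi+d^2(o,\cdot)$, with $\eta=d(\cdot,\partial S)$. The resulting $\tilde w$ extends continuously to $\bar S$ with the boundary values of $w$. It still satisfies (4.5), since $\eta(\gamma(t))\le t|v|$. By continuity it is convex on $\bar S$. Then $h=\tilde w+\frac12d^2(o,\cdot)$ is an interior kernel with $\operatorname{Hess}h\ge g$ in $S$. Integrating along the geodesic from $y$ to $x$ gives $D_h(x,y)\ge\frac12d^2(x,y)$. ■

**Theorem 4.3** *For a nonempty open convex set $S$ in a Hadamard manifold, the following are equivalent:*

**i.** *$S$ is an interior zone;*

**ii.** *$\bar S$ is conical at every boundary point;*

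**iii.** *$\bar S$ is a geodesic polyhedron.*

**Proof.** Theorem 4.1 gives **i** $\Rightarrow$ **ii**. Under **ii**, it shows that the kernel of Theorem 4.2 satisfies **e**, which gives **i**. The equivalence of **ii** and **iii** is Theorem 3.2. ■

**Remark 4.1** Suppose that $\bar S$ is conical at a boundary point. By Theorem 2.2 it has a regular point lying inside a geodesic segment of $\partial S$. For generic metrics with $n\ge3$ this is excluded by [13, Proposition 1.5]. For those metrics, interior kernels therefore violate (1.3) at every boundary point.

## 5 Manifolds with Small Zones

Let $R$ be an algebraic curvature tensor on a Euclidean space $V$. Call a unit vector $\nu$ a *mirror* if
$$R(x,y,z,\nu)=0\qquad\text{for all }x,y,z\perp\nu .$$
Equivalently, the reflection in $\nu^\perp$ preserves $R$. This is a closed condition. By the Codazzi equation, unit normals of totally geodesic hypersurfaces are mirrors.

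Regard $R$ as a symmetric operator on $\Lambda^2V$. For $B\in\operatorname{End}V$ put $B^\wedge(x\wedge y)=Bx\wedge y+x\wedge By$, and consider the Lie algebra
$$\mathfrak b=\{B\in\operatorname{End}V:\ RB^\wedge=B^\wedge R\}.$$
If $P_\nu=\nu\nu^T$, then $P_\nu^\wedge$ is the orthogonal projection onto $\nu\wedge V$. So $\nu$ is a mirror exactly when $P_\nu\in\mathfrak b$.

**Lemma 5.1** *The following statements hold.*

**i.** *The mirrors are the unit vectors of a union $V_1\cup\dots\cup V_r$ of mutually orthogonal nonzero subspaces. The tensor $R$ is invariant under each $O(V_i)$.*

**ii.** *If the mirrors span $V$, the symmetric elements of $\mathfrak b$ are the symmetric maps that preserve every $V_i$.*

**Proof.**
**i.** Let $\nu,\mu$ be mirrors that are neither parallel nor orthogonal. Then $[P_\nu,P_\mu]\in\mathfrak b$ generates the rotations of their plane. These rotations preserve $R$, so all unit vectors of that plane are mirrors.

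Let $W$ be maximal among the subspaces whose unit vectors are all mirrors. Suppose that a mirror $\mu$ lies neither in $W$ nor in $W^\perp$. The planes spanned by $\mu$ and a vector of $W$ not orthogonal to $\mu$ fill a dense subset of $W+\mathbb R\mu$. By closedness, this contradicts maximality. So every mirror lies in $W\cup W^\perp$, and distinct maximal subspaces are orthogonal. Finally, reflections generate $O(V_i)$.

**ii.** A symmetric map preserving every $V_i$ is a linear combination of maps $P_\nu$ with $\nu$ a mirror. Conversely, let $B\in\mathfrak b$ be symmetric, and let $\nu\in V_i$, $\mu\in V_j$ be unit vectors with $i\ne j$. Then
$$[P_\mu,[P_\nu,B]]=-\langle B\nu,\mu\rangle(\mu\nu^T+\nu\mu^T)\in\mathfrak b .$$
If $\langle B\nu,\mu\rangle\ne0$, it follows that $P_{(\nu+\mu)/\sqrt2}\in\mathfrak b$, contrary to **i**. ■

**Theorem 5.1** *Let $U$ be an open subset of a Hadamard manifold. The following are equivalent:*

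**i.** *every nonempty open subset of $U$ contains an interior zone;*

**ii.** *the points of $U$ that are vertices of closures of interior zones are dense in $U$;*

**iii.** *an open dense subset of $U$ is locally isometric to a Riemannian product whose factors have dimension at most two or constant curvature.*

**Proof.**
**i** $\Rightarrow$ **ii.** Take an interior zone $S$ in an arbitrarily small ball, and a point $p\in\bar S$ farthest from $o$. If $K_p$ contained a line, then by (3.4) $p$ would lie inside a geodesic segment of $\bar S$. This contradicts the strict convexity of $d^2(o,\cdot)$. So $p$ is a vertex.

**iii** $\Rightarrow$ **i.** In a product neighborhood, choose in each factor a small open interval, geodesic triangle or geodesic simplex. Their product is convex in $M$, by uniqueness of geodesics, and its closure is conical everywhere. Apply Theorem 4.3.

**ii** $\Rightarrow$ **iii.** At a vertex $p$ the facet normals of $K_p$ span $T_pM$, and by Lemma 3.1 they are mirrors of $R_p$. By Lemma 5.1, $T_pM$ has an orthonormal basis of mirrors. By density and compactness, the same holds at every $p\in U$. Thus $T_pM=\bigoplus_iV_i(p)$ throughout $U$.

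Let $U_0\subset U$ be nonempty and open. We first shrink it so that this decomposition is smooth. The space $\mathfrak s_p$ of symmetric elements of $\mathfrak b_p$ is the kernel of a smooth bundle map. So these spaces form a smooth bundle on the open part of $U_0$ where their dimension is least. In the same way, after shrinking again, the spaces
$$\mathfrak z_p=\{B\in\mathfrak s_p:\ B\text{ commutes with }\mathfrak s_p\}$$
form a smooth bundle, say of rank $r$. By Lemma 5.1, $\mathfrak z_p$ is spanned by the orthogonal projections onto the $V_i(p)$. Take a smooth section of it with $r$ distinct eigenvalues at one point. Near that point its eigenspaces are the $V_i$, which are therefore smooth distributions. Replace $U_0$ by this neighborhood.

Fix $i$ and smooth sections $X,Y$ of $V_i^\perp$. Let $F$ be the regular part of the boundary of an interior zone, and let $q\in F\cap U_0$ have its normal $\nu$ in $V_i$. The normals of $F$ are mirrors, so by continuity they lie in $V_i$ near $q$. Hence $X$ and $Y$ are tangent to $F$ near $q$. As $F$ is totally geodesic,
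$$\langle\nabla_XY,\nu\rangle=0.\tag{5.7}$$
Now let $p\in U_0$ be a vertex. Each facet normal at $p$ lies in some $V_j(p)$, and together they span $T_pM$. So those lying in $V_i(p)$ span $V_i(p)$. By Lemma 3.1, each of these is a limit of normals of $F$, which eventually lie in $V_i$. Thus it satisfies (5.7). We conclude that $\nabla_XY\in V_i^\perp$ at every vertex in $U_0$, and by density on all of $U_0$.

So each $V_i^\perp$ is closed under covariant differentiation, and hence so is $V_i=\bigcap_{j\ne i}V_j^\perp$. Moreover, for sections $X,Y$ of $V_i^\perp$ and $W$ of $V_i$,
$$\langle\nabla_XW,Y\rangle=-\langle W,\nabla_XY\rangle=0 .$$
Therefore every $V_i$ is parallel. By the local de Rham theorem, $U_0$ is locally a product of integral manifolds of the $V_i$. The curvature of the $i$-th factor is $O(V_i)$-invariant at each point. By Schur's lemma it is constant if $\dim V_i\ge3$. ■

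**Corollary 5.1** *Let $M$ be a Hadamard manifold.*

**i.** *If $M$ is real analytic, the conditions of Theorem 5.1 hold on some nonempty open set if and only if $M$ is a product of a Euclidean space, real hyperbolic spaces and Hadamard surfaces.*

**ii.** *If $M$ is homogeneous, it has a bounded interior zone if and only if it is a product of a Euclidean space and real hyperbolic spaces.*

Any of these factors may be absent, and the hyperbolic factors may have different curvatures.

**Proof.** Sufficiency follows from Theorem 5.1.

**i.** On a simply connected analytic manifold, the holonomy group equals the local holonomy group at each point [11, Chapter II, Section 10]. So a local product decomposition extends to parallel distributions on $M$, and de Rham's theorem splits $M$ globally. A factor with constant curvature on an open set has constant curvature by analyticity.

**ii.** A homogeneous metric is analytic. A bounded interior zone has a vertex, and isometries move it to any point, so **i** applies. The curvature of a surface factor is an eigenvalue of the Ricci tensor of $M$. It takes finitely many values, and is therefore constant. ■

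## 6 Symmetric Spaces

Let $M$ be a symmetric Hadamard manifold, and write
$$M=M_0\times M_1\times\dots\times M_k\times N .$$
Here $M_0$ is the Euclidean factor, $M_1,\dots,M_k$ are the real hyperbolic factors, and $N$ is the product of the other irreducible factors.

We use the standard description in [8]. Fix $p\in M$. Let $\mathfrak g=\mathfrak k\oplus\mathfrak p$ be the direct sum of the translation algebra of $M_0$ and the isometry algebras of the remaining irreducible factors, with Cartan involution $\theta$. Then $\mathfrak p=T_pM$ and $R(x,y)z=-[[x,y],z]$. The metric extends to an inner product on $\mathfrak g$ for which $\operatorname{ad}x$ is symmetric for $x\in\mathfrak p$ and skew-symmetric for $x\in\mathfrak k$.

Let $H$ be the identity component of the isotropy group of $N$, acting on $\mathfrak p$, and let $\mathfrak h\subset\mathfrak k$ be its Lie algebra. It fixes no nonzero vector tangent to $N$.

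**Lemma 6.1** *Let $\bar S$ be conical at $p\in\partial S$. For almost every $v\in\partial K_p$, with outer unit normal $\nu$, either $[v,\nu]=0$ or $\nu$ is tangent to one of $M_1,\dots,M_k$.*

**Proof.** Put $Q_v=(\operatorname{ad}v)^2|_{\mathfrak p}=-R(\cdot,v)v$.

*Step 1.* Let $v\ne0$ be a point of $\partial K_p$ with a unique normal $\nu$. For small $t>0$, the tangent cone of $\bar S$ at $\exp_ptv$ is a half-space bounded by $(d\exp_p)_{tv}(\nu^\perp)$. By Theorem 3.1, this hyperplane is invariant under the Jacobi operator of the geodesic $\exp_ptv$. Letting $t\to0$, we find that $Q_v$ preserves $\nu^\perp$. Hence
$$Q_v\nu=c^2\nu,\qquad c=|[v,\nu]|.\tag{6.8}$$

*Step 2.* Fix $v$ and $A$ as in Theorem 2.2, put $Z=[v,\nu]$, and assume $c>0$. Given $w\in\nu^\perp$, there are boundary points $v+t_jw+o(t_j)$ with unique normals, where $t_j\downarrow0$. Their normals are $\nu+t_jAw+o(t_j)$. Write (6.8) at these points and take the inner product with $u\in\nu^\perp$. The first-order terms give
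$$\langle(c^2-Q_v)Aw,u\rangle=T(w,u),\qquad T(w,u):=\langle[w,Z],u\rangle+\langle\nu,[w,[v,u]]\rangle.\tag{6.9}$$

Let $Q_vw=b^2w$ with $b^2\ne c^2$, so that $w\perp\nu$. The Jacobi identity gives $[v,[w,[v,w]]]=[w,Q_vw]=0$. Thus $[w,[v,w]]$ lies in $\ker Q_v$, which is orthogonal to $\nu$. Also $\langle[w,Z],w\rangle=0$. So $T(w,w)=0$, and (6.9) yields $(c^2-b^2)\langle Aw,w\rangle=0$. As $A$ is semidefinite, $Aw=0$.

Hence $A$ vanishes on the orthogonal complement of $\ker(Q_v-c^2)$. Being symmetric, it takes its values in this kernel. By (6.9), $T$ vanishes identically on $\nu^\perp\times\nu^\perp$. Using the Jacobi identity again,
$$0=T(w,u)-T(u,w)=2\langle[w,Z],u\rangle+\langle\nu,[v,[w,u]]\rangle=3\langle[w,Z],u\rangle .$$
That is,
$$[Z,w]\in\mathbb R\nu\qquad\text{for all }w\in\nu^\perp.\tag{6.10}$$

*Step 3.* Choose a maximal abelian subspace $\mathfrak a\subset\mathfrak p$ containing $v$. It lies in $\ker Q_v$, so $\mathfrak a\perp\nu$. By (6.10) there is a linear form $\alpha$ on $\mathfrak a$ with $[a,Z]=c\,\alpha(a)\nu$. Since $[v,Z]=c^2\nu$, we have $\alpha(v)=c$ and
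$$[a,\nu]=c^{-2}[v,[a,Z]]=c^{-1}\alpha(a)Z .$$
Therefore $X=\nu+Z/c$ belongs to the restricted root space $\mathfrak g_\alpha$. Note that $\nu=\frac12(X-\theta X)$ and $Z=\frac c2(X+\theta X)$.

Suppose that some root $\beta\ne\pm\alpha$ is not orthogonal to $\alpha$. Changing its sign, assume $\langle\alpha,\beta\rangle<0$. Take $0\ne Y\in\mathfrak g_\beta$ and $w=Y-\theta Y$. The vector $w$ is orthogonal to $\nu$ and to $[Z,\nu]=-\frac c2[X,\theta X]\in\mathfrak g_0$. So $\langle[Z,w],\nu\rangle=0$, and (6.10) gives $[Z,w]=0$.

The component of $[Z,w]$ in $\mathfrak g_{\alpha+\beta}$ is $\frac c2[X,Y]$, because $\alpha+\beta$ differs from $\alpha-\beta$, $\beta-\alpha$ and $-\alpha-\beta$. Hence $[X,Y]=0$. But for the copy of $\mathfrak{sl}_2$ generated by $X$ and $\theta X$, the vector $Y$ has the negative weight $2\langle\alpha,\beta\rangle/\langle\alpha,\alpha\rangle$. It cannot be annihilated by the raising operator $X$, and we have a contradiction.

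So $\{\pm\alpha\}$ is an irreducible component of the root system. The corresponding factor of $M$ has rank one and a single positive root, and is therefore a real hyperbolic space. The vector $\nu$ is tangent to it. ■

**Theorem 6.1** *Let $M$ be a symmetric Hadamard manifold and $p\in\partial S$. If $\bar S$ is conical at $p$, or equivalently if an interior kernel satisfies (1.3) at $p$, then $K_p$ is $H$-invariant.*

**Proof.** The equivalence follows from Theorems 4.1 and 4.2. Let $Y\in\mathfrak h$. By Lemma 6.1,
$$\langle[Y,v],\nu\rangle=\langle Y,[\nu,v]\rangle=0\qquad\text{for almost every }v\in\partial K_p .$$
The linear vector field $v\mapsto[Y,v]$ is divergence free. By the divergence theorem, $\int_{K_p}d\chi_v([Y,v])\,dv=0$ for every smooth compactly supported $\chi$. Applying this to $\chi\circ e^{t\operatorname{ad}Y}$, we see that $\int_{K_p}\chi\circ e^{t\operatorname{ad}Y}$ does not depend on $t$. So $e^{t\operatorname{ad}Y}K_p$ and $K_p$ agree up to a null set. Being closed convex sets with nonempty interior, they are equal. ■

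**Corollary 6.1** *Let $M$ be a symmetric Hadamard manifold.*

**i.** *Suppose that $M$ has no Euclidean or real hyperbolic factor. Then, for every $S$, every interior kernel $h$ on $\bar S$ and every $p\in\partial S$,*
$$\limsup_{y\to p,\ y\in S}D_h(p,y)=+\infty .$$

**ii.** *In general, the interior zones are the products $S_0\times S_1\times\dots\times S_k\times N$, where each $S_i$ is the nonempty interior of a locally finite convex polyhedron of $M_i$, possibly all of $M_i$.*

**Proof.**
**i.** Otherwise $\bar S$ is conical at $p$, by Theorem 4.1, and $K_p$ is $H$-invariant. Averaging an interior point of $K_p$ over $H$ gives an interior point fixed by $H$, which must be $0$. Then $K_p=T_pM$, which is impossible for $p\in\partial S$.

**ii.** These products are interior zones by Theorem 4.3. Conversely, let $S$ be an interior zone, $p\in\partial S$, and $\nu$ the inner normal of a facet of $K_p$. By Lemma 6.1, either $\nu$ is tangent to a real hyperbolic factor, or $[v,\nu]=0$ for almost every $v$ in the facet. In the second case $[\mathfrak p,\nu]=0$ by linearity, so $\nu$ is tangent to $M_0$. In both cases $\ell_{p,\nu}$ depends on a single factor $M_i$.

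Now $\bar S$ is the intersection of all the sets $\{\ell_{p,\nu}\ge0\}$. Indeed, given $x\notin\bar S$, let $p$ be the last point of $\bar S$ on a geodesic from $S$ to $x$. By (3.4), $\exp_p^{-1}x\notin K_p$, so some $\ell_{p,\nu}(x)$ is negative. Hence $\bar S$ is a product of $N$ and convex subsets of the $M_i$. These are conical everywhere, and so are polyhedra by Theorem 3.2. ■

## 7 Examples

Examples 7.1 and 7.3 use manifolds from the list in [16, Section 8].

**Example 7.1** The orthant $\mathbb R^n_{++}$ with the Dikin metric is isometric to $\mathbb R^n$ through $x\mapsto\ln x$. Its interior zones are the interiors of the locally finite polyhedra in the variables $\ln x_i$. For $n\ge2$ the ordinary simplex $\{x>0:\sum x_i<1\}$ is geodesically convex, but its boundary in $M$ contains no geodesic segment. Interior kernels on it violate (1.3) at every boundary point.

**Example 7.2** In hyperbolic space of curvature $-1$, let $S\neq\emptyset$ be an intersection of $m\ge1$ open half-spaces. Let $\rho_i$ be the hyperbolic sine of the signed distance to the $i$-th hyperplane, positive on $S$. Since $\operatorname{Hess}\rho_i=\rho_ig$,
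$$\operatorname{Hess}(\rho_i\ln\rho_i)=\frac{d\rho_i\otimes d\rho_i}{\rho_i}+\rho_i(1+\ln\rho_i)\,g\ge-e^{-2}g .$$
Hence
$$h=\sum_{i=1}^m\rho_i\ln\rho_i+m\,d^2(o,\cdot)$$
satisfies $\operatorname{Hess}h\ge g$ and (4.5). It is an explicit interior Bregman function with zone $S$.

**Example 7.3** Let $M=\mathcal S^m_{++}$, the positive definite matrices of order $m\ge3$, with the metric given by the Hessian of $-\ln\det X$. Here $M_0$ is a line with coordinate $\ln\det X$, and $N=SL(m,\mathbb R)/SO(m)$. By Corollary 6.1 the interior zones are exactly
$$\{X:\ a<\det X<b\},\qquad0\le a<b\le+\infty .$$
In particular, none is bounded.

At the identity, $H$ acts by conjugation with $SO(m)$. By Theorems 4.1 and 6.1, an interior kernel satisfies (1.3) at $P\in\partial S$ if and only if, near $P$,
$$\bar S=\{X:\ \ln\lambda(P^{-1}X)\in\Lambda\}$$
for a closed convex cone $\Lambda\subset\mathbb R^m$ invariant under permutations. Here $\lambda(\cdot)$ is the vector of eigenvalues.

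For the geodesically convex set $\{X\preceq I\}$, this holds at $P=I$. At any other boundary point the tangent cone is $\{V:V|_E\preceq0\}$, where $E=\ker(I-P)$ is a proper nonzero subspace and $V|_E$ is the restricted quadratic form. Congruence by $P^{-1/2}$ leaves this cone unchanged, and it is not $SO(m)$-invariant. So every interior kernel on this set satisfies (1.3) at exactly one boundary point.

**Example 7.4** Corollary 6.1, **i**, applies to the complex and quaternionic hyperbolic spaces of dimension at least two over their scalars, to the Cayley hyperbolic plane, and to all irreducible symmetric Hadamard manifolds of rank at least two. In each of them the only interior zone is the whole manifold.

## 8 Conclusion and Future Works

On a Hadamard manifold, the Bregman functions of [16] can confine the proximal method to the interior of a constraint set exactly when that set is a geodesic polyhedron. Outside products of surfaces and spaces of constant curvature such sets are scarce, in the sense of Theorem 5.1, and many symmetric spaces have none but the whole space.

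Our results concern the existence of these functions. They do not assert that (1.2) converges on a polyhedral zone, which remains to be studied, for instance with the kernel of Example 7.2. For other constraint sets, Theorem 4.2 supplies interior kernels with all the remaining axioms, so the natural next step is a convergence analysis that does not use (1.3).
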